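# Explicit Densest Subgraphs in Sliding Windows: Tight Bounds for Every Fixed Ratio Between One and Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Lattanzi and Sozio (WWW 2015) maintain a $2(1+\epsilon)$-approximate densest subgraph of an evolving graph, and they charge their algorithm for writing the subgraph out. Their analysis assumes random edge removals, whereas their experiments use a sliding window. We determine what it costs to keep such an explicit solution over a sliding window.

Consider simple graphs on $n$ nodes, and fix a ratio $\alpha\in(1,2)$ that must hold after every update. We prove that the optimal amortized update time is $\Theta(n^{1/k})$, where $k$ is the integer with

$$2^{1-1/k}<\alpha\le 2^{1-1/(k+1)}.$$

For $\alpha\ge2$, polylogarithmic amortized time suffices. The algorithms are deterministic. The lower bound is unconditional: it counts only the nodes that enter or leave the solution, and it holds even if the whole stream is known in advance. For adversarial removals, we show that the optimal amortized number of such changes is $\Theta(n/\alpha^4)$ whenever $2\le\alpha\le\kappa n^{1/4}$, where $\kappa>0$ is an absolute constant.

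**Keywords:** Densest Subgraph; Sliding Window; Recourse; Lower Bounds

## 1. INTRODUCTION

When dense subgraphs are used to follow communities or events, the object of interest is a set of nodes. An index or a dashboard built on that set has to be told each time the set changes. Epasto, Lattanzi and Sozio [9] made this part of their problem definition. Their algorithm outputs a sequence of node sets, the latest one must be approximately densest, and the time spent on output counts. They obtain ratio $2(1+\epsilon)$ at polylogarithmic amortized cost under random removals. They test the algorithm on sliding windows, which their cost analysis does not cover.

Later work reaches ratio $1+\epsilon$ in polylogarithmic time under arbitrary updates [19, 6, 5, 7]. These data structures keep the solution implicit and list it on request. Listing it after every update can take $\Omega(n)$ time per update. So it is natural to ask whether the factor 2 in [9] is an artifact of the peeling technique, or whether it is needed for an explicit solution over a sliding window.

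We show that 2 is exactly the smallest fixed ratio that allows polylogarithmic amortized cost. Below 2, the optimal cost drops at infinitely many thresholds, all of which we locate.

| Fixed ratio $\alpha$ | Amortized output per update | Amortized update time |
|---|---|---|
| $1<\alpha\le\sqrt2$ | $\Theta(n)$ | $\Theta(n)$ |
| $\sqrt2<\alpha\le2^{2/3}$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |
| $2^{1-1/k}<\alpha\le2^{1-1/(k+1)}$ | $\Theta(n^{1/k})$ | $\Theta(n^{1/k})$ |
| $\alpha=2$ | $O(\log^2n)$ | $\mathrm{polylog}(n)$ |
| $\alpha>2$ | $O(1)$ | $\mathrm{polylog}(n)$ |

The thresholds have a short explanation. Suppose we hold a large, nearly optimal set of density $y$. It can become invalid quickly only if a much smaller set reaches density $\alpha y$. Each edge of that smaller set is either about to expire or will stay for a while, and one of the two kinds has density at least $\alpha y/2$. In a sliding window we know in advance which edges are about to expire, so either kind provides a small substitute solution. Each such step down in size loses a factor $2/\alpha$ in density. We can therefore use $k$ scales of size precisely when $(2/\alpha)^{k-1}<\alpha$, and consecutive scales then differ by a factor $n^{1/k}$.

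We also consider adversarial removals, which [9] left open. With the output convention of that paper, every constant ratio costs $\Omega(n)$ per update. Constant amortized output becomes possible at ratio $\Theta(n^{1/4})$ and no earlier.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithms, and Section 5 the matching lower bounds. Section 6 lists what remains open.

## 2. RELATED WORK

**Densest subgraph problem.** A densest subgraph can be found by network flows [11]. Greedy peeling gives a 2-approximation [4], and a linear-time approximation scheme was obtained recently [12].

**Dynamic settings.** The closest work is [9], from which we take the output convention and the sliding window setting. Under arbitrary updates, Bhattacharya et al. [2] obtained ratio $4+\epsilon$ in polylogarithmic time, and Sawlani and Wang [19] obtained $1+\epsilon$. The update time was improved in [6, 5], and De Man et al. [7] reach $O(\log n)$ amortized time for fixed $\epsilon$. These results do not bound how much the reported set changes. We use [5] as a black box. Henzinger, Paz and Sricharan [14] prove polynomial lower bounds for the exact problem under the OMv conjecture. We know of no earlier sublinear bound for explicit solutions over sliding windows, and of no earlier polynomial lower bound for a constant ratio.

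**Sliding windows.** Splitting a window into an old part that shrinks and a new part that grows is the standard two-stacks technique (see [20]). Krauthgamer and Reitblat [15] use subadditivity to obtain $(2+\epsilon)$-approximations in small space. Our warm-up combines these two ideas with the familiar rule of keeping a solution for a number of updates proportional to its size, as Gupta and Peng [13] do for matchings. Peng and Rubinstein [17] reduce sliding windows to the insertion-only case, but their reduction concerns update time and does not make solutions stable.

**Recourse.** The number of changes to a solution has been studied for clustering [16], submodular maximization [8] and many other problems. De Berg, Sadhukhan and Spieksma [1] use expanders to prove lower bounds of this kind for dominating and independent sets. Our lower bounds use expanders of many different sizes at once.

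## 3. PROBLEM DEFINITION

**Preliminaries.** Graphs are simple and undirected, on a fixed set $V$ of $n\ge2$ nodes. The density of $S\subseteq V$ in a graph $H$ is $\rho_H(S)=|E_H(S)|/|S|$, where $E_H(S)$ is the set of edges inside $S$. The empty set has density 0. We write $\rho^*(H)$ for the maximum density, which is at least $1/2$ if $H$ has an edge. A set $S$ is an *$\alpha$-approximation* if $\alpha\,\rho_H(S)\ge\rho^*(H)$.

We use the following result of Chekuri et al.

**FACT 1** ([5, Lemma 7.1]). *For $0<\delta<1$ there is a deterministic data structure that handles arbitrary edge additions and removals in a graph $H$ in time $U=O(\delta^{-6}\log^4n)$ each. It keeps a number $\mu(H)$, and on request it lists a set $Q(H)$ in time $O(|Q(H)|+U)$, such that*

$$\mu(H)\le\rho_H(Q(H))\le\rho^*(H)\le(1+\delta)\,\mu(H).$$

This one-sided form follows by running the structure with accuracy $\delta/7$ and scaling its estimate down. For an edgeless graph we take $Q(H)=\emptyset$. Throughout, $\lambda=1+\delta$.

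**Problem definition.** The graph starts without edges and undergoes $T$ updates, each adding an absent edge or removing a present one. We write $G_t$ for the graph after $t$ updates, and $\rho_t$ and $\rho_t^*$ for its densities.

In the *sliding window model*, additions are arbitrary and every removal takes the oldest edge present. This covers windows defined by time as well as windows of fixed length. In the *fully dynamic model*, removals are arbitrary too.

An algorithm prints node sets. Its solution $S_t$ is the last set printed before update $t+1$, with $S_0=\emptyset$. It *maintains an $\alpha$-approximation* if $S_t$ is an $\alpha$-approximation in $G_t$ for every $t$. We consider three costs:

- the *running time*, which includes printing;
- the *output*, which is the total size of the printed sets;
- the *recourse*, which is $\sum_t|S_t\,\triangle\,S_{t-1}|$.

Amortized costs are these totals divided by $T$. Arithmetic has unit cost, and we do not count the one-time initialization of empty data structures.

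The recourse is at most twice the output, and the output is at most the running time. We prove upper bounds on time and output, and lower bounds on recourse. Our results therefore also hold for algorithms that print only the changes to their solution.

## 4. ALGORITHMS

We begin with ratios above 2 in the sliding window model. We then give the main algorithm, for ratios up to 2, and finally turn to adversarial removals.

### 4.1 Warm-up: Ratio Above Two

Let $\delta=\epsilon/20$. We divide time into phases. A phase that starts at time $t_0$ with $m$ edges covers the times $t_0,\dots,t_0+m$. Let $A_t$ consist of the edges of $G_{t_0}$ that have not yet been removed, and $B_t$ of the edges added after $t_0$. Within the phase, $A_t$ only shrinks and $B_t$ only grows. We keep each of them in a structure from Fact 1.

At the start of a phase, and whenever the current solution is dropped, we take the graph $H\in\{A_t,B_t\}$ with the larger estimate. We set $d=\mu(H)$ and print $S=Q(H)$. We drop $S$ when the phase ends, or as soon as

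1. more than $\delta d|S|$ updates have occurred since it was printed, or
2. $\mu(B_t)>\lambda^2d$.

**THEOREM 1.** *For $0<\epsilon\le1$, this algorithm maintains a $(2+\epsilon)$-approximation in the sliding window model, with amortized output $O(1/\epsilon)$ and amortized time $O(\epsilon^{-6}\log^4n)$.*

PROOF. While $S$ is kept, $\rho_t(S)\ge(1-\delta)d$ and

$$\rho_t^*\le\rho^*(A_t)+\rho^*(B_t)\le\lambda d+\lambda^3d.$$

The ratio is at most $2\lambda^3/(1-\delta)\le2+\epsilon$.

Every nonempty printed set has $d\ge1/(2\lambda)$. A set dropped by rule 1 was therefore kept for $\Omega(\delta|S|)$ updates, and such sets have total size $O(T/\delta)$.

When a set with value $d$ is dropped by rule 2, we have $\rho^*(B_t)>\lambda^2d$ for the rest of the phase. All later values in the phase then exceed $\lambda d$. Also $|S|\le m/d$, because $A_t$ and $B_t$ each have at most $m$ edges. By a geometric sum, the sets dropped by rule 2 and the last set of the phase have total size $O(m/\delta)$.

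The values $m$ sum to at most $2T$ over all phases. This bounds the output. It also bounds by $O(TU)$ the time to fill, update and empty the two structures. □

### 4.2 Sliding Window Case: Ratio Below Two

Fix an integer $k\ge1$ and $0<\epsilon\le1$, and set

$$\delta=\epsilon/10,\qquad R=\lceil 8n^{1/k}/\delta\rceil,\qquad\gamma_j=2^{-j/k}.$$

The algorithm repeatedly calls $Serve(Q(G),0)$, where $G$ is the current graph (see Algorithm 1). The instruction *Tick* ends the current time $t$: it waits for the next update, applies it to the data structures, and increments $t$.

A call $Serve(X,j)$ is responsible for about $h=|X|/R$ updates, which pay for printing $X$. It tracks the graph $D$ of the $h$ edges that may expire during those updates. *Tick* deletes an edge from $D$ when that edge leaves $G$, and never adds edges to $D$.

The call has three stages. While $D$ contains a dense set, that set is a small substitute for $X$. Once $D$ is sparse, the call uses $X$ itself. If $X$ is then overtaken by a set $F$, at least half of the edges of $F$ lie outside $D$. So $F$ is a small substitute for the remaining time.

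**Algorithm 1** $Serve(X,j)$

```
t0 ← t;  h ← ⌊|X|/R⌋
if h = 0 then  print X;  Tick;  return
μ0 ← μ(G);  θ ← λ²·γ_{j+1}·μ0
D ← the h oldest edges of G

while t ≤ t0+h and μ(D) ≥ θ do                        // stage 1
    if μ(G) > λ²·μ0 then Serve(Q(G), j+1) else Serve(Q(D), j+1)

while t ≤ t0+h and μ(G) ≤ 2λθ do                      // stage 2
    print X (in the first iteration only)
    Tick

if t ≤ t0+h then F ← Q(G)                             // stage 3
while t ≤ t0+h do
    if μ(G) > λ²·μ0 then Serve(Q(G), j+1) else Serve(F, j+1)
```

A recursive call always runs to completion, even if this takes it past time $t_0+h$. The analysis rests on the following invariant.

**INVARIANT 1.** *When $Serve(X,j)$ is called at time $t$:*

- *$0\le j\le k-1$ and $|X|\le n^{1-j/k}$;*
- *$\rho_t(X)\ge\gamma_j\,\mu(G_t)$;*
- *if $X\ne\emptyset$, then $G_t$ has an edge.*

The calls $Serve(Q(G),0)$ satisfy the invariant. In any call that satisfies it with $X\neq\emptyset$, we have $\gamma_j>1/2$ and $\mu(G_{t_0})\ge1/(2\lambda)$, so

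$$\rho_{t_0}(X)\ge\gamma_j\,\mu(G_{t_0})\ge\frac1{4\lambda}.\tag{1}$$

We first note that a set which beats the old optimum must be small.

**LEMMA 1.** *Consider a call with $h\ge1$ that satisfies Invariant 1. If $t_0\le t\le t_0+h$ and $\rho_t(Y)>\lambda^2\mu_0$, then $|Y|\le2h/\delta$.*

PROOF. We have $\lambda^2\mu_0\ge\lambda\rho^*_{t_0}$, and at most $h$ edges were added after time $t_0$. Hence

$$\lambda\rho_{t_0}^*|Y|<|E_{G_t}(Y)|\le\rho_{t_0}^*|Y|+h.$$

The claim follows since $\rho_{t_0}^*\ge1/2$. □

**LEMMA 2.** *Every call satisfies Invariant 1.*

PROOF. Consider a call with $h\ge1$ that satisfies the invariant. We check the calls that it makes.

Since $|X|\ge R>n^{1/k}$, we have $j\le k-2$. Thus $\gamma_{j+1}>1/2$, and

$$\theta>\lambda^2\mu_0/2\ge1/4.\tag{2}$$

By (1), $G_{t_0}$ has at least $|X|/(4\lambda)\ge h$ edges. So $D$ is well defined, and only edges of $D$ are removed up to time $t_0+h$.

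Let $Y$ be a set passed to a recursive call at a time $t\le t_0+h$. We claim that

$$|Y|\le2h/\delta,\qquad\rho_t(Y)>0,\qquad\rho_t(Y)\ge\gamma_{j+1}\,\mu(G_t).$$

This suffices, because $2h/\delta\le2|X|/(\delta R)\le|X|\,n^{-1/k}$.

*Case $Y=Q(G)$.* Here $\rho_t(Y)\ge\mu(G_t)>\lambda^2\mu_0$, and Lemma 1 bounds $|Y|$.

In the other two cases $\mu(G_t)\le\lambda^2\mu_0$, so $\theta\ge\gamma_{j+1}\mu(G_t)$. It is then enough to bound $|Y|$ and to show that $\rho_t(Y)\ge\theta$.

*Case $Y=Q(D)$.* Here $\rho_t(Y)\ge\rho_D(Y)\ge\theta$. Since $D$ has at most $h$ edges, (2) gives $|Y|\le4h\le2h/\delta$.

*Case $Y=F$.* Let $t_1\le t$ be the time at which $F$ was chosen. Neither of the first two stages ended for lack of time. Stage 1 therefore ended with $\mu(D)<\theta$, and since $D$ only shrinks, $\rho^*(D)<\lambda\theta$ at time $t_1$. Stage 2 ended with $\mu(G)>2\lambda\theta$, so

$$\rho_{t_1}(F)>2\lambda\theta>\lambda^2\mu_0$$

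by (2). Lemma 1 bounds $|F|$. Moreover, more than $\lambda\theta|F|$ edges inside $F$ lie outside $D$ at time $t_1$. All of them are still present at time $t$, so $\rho_t(F)\ge\theta$. □

The recursion thus has at most $k$ levels. By induction from the deepest level, every call executes at least one *Tick*, and it returns unless the stream ends first.

**THEOREM 2.** *In the sliding window model, the algorithm maintains a $2^{1-1/k}(1+\epsilon)$-approximation.*

PROOF. Every *Tick* is executed either by a call with $h=0$ or in stage 2 of a call. In both cases, the last printed set is the set $X$ of that call.

If $h=0$, the invariant gives

$$\rho_t^*\le\lambda\,\rho_t(X)/\gamma_j\le\lambda\,2^{1-1/k}\rho_t(X).$$

In stage 2, the set $X$ has lost at most $h\le|X|/R$ edges, so $\rho_t(X)\ge\gamma_j\mu_0-\delta/8$. By (1),

$$(1-1/\lambda)\,\gamma_j\mu_0\ge\frac{\delta}{4\lambda^2}\ge\frac\delta8.$$

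Hence $\rho_t(X)\ge\gamma_j\mu_0/\lambda$. On the other hand, the loop condition gives

$$\rho_t^*\le2\lambda^2\theta=2\lambda^4\gamma_{j+1}\mu_0.$$

The ratio is at most $2\lambda^5\gamma_{j+1}/\gamma_j=2^{1-1/k}\lambda^5$, and $\lambda^5\le1+\epsilon$. □

**THEOREM 3.** *In the sliding window model, the algorithm has amortized output $O(k\,n^{1/k}/\epsilon)$ and amortized time $O(k\,n^{1/k}/\epsilon+k\,\epsilon^{-6}\log^4n)$.*

PROOF. Fix a depth $j$. Calls of depth $j$ occupy disjoint time intervals, and a completed call lasts for at least $h+1>|X|/R$ updates. At most one call of depth $j$ is unfinished when the stream ends, and by (1) its set has at most $4\lambda T$ nodes. Summing over the calls of depth $j$ gives

$$\sum|X|=O(RT),\qquad\sum(h+1)=O(T).$$

Each call prints its set at most once, so the output is $O(kRT)$.

We store the window in a queue. We keep one structure from Fact 1 for $G$, and one for each depth to hold $D$, which is emptied when the call returns. A *Tick* then takes $O(kU)$ time. We charge each call for listing and printing $X$, for listing $F$ (which is no larger than $X$), and for filling and emptying $D$. This charge is $O(|X|+(h+1)U)$. The loop tests take constant time per call or *Tick*. The total is $O(kT(R+U))$. □

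For ratio exactly 2, take $k=\lceil\log_2n\rceil$ and $\epsilon=1/(2k)$. Then $n^{1/k}\le2$ and $1+\epsilon\le2^{1/k}$, which gives the following.

**COROLLARY 1.** *In the sliding window model, a 2-approximation can be maintained with amortized output $O(\log^2n)$ and polylogarithmic amortized time.*

### 4.3 Fully Dynamic Case

With adversarial removals, we use only the fact that a simple graph needs many edges to reach a high density.

**THEOREM 4.** *For every $\alpha\ge2$, an $\alpha$-approximation can be maintained deterministically in the fully dynamic model, with amortized output $O(1+n/\alpha^4)$ and amortized time $O(\log^4n+n/\alpha^4)$.*

PROOF. Use Fact 1 with $\delta=1/2$, so that $\rho^*(G)\le2\mu(G)$. If $\alpha<16$, print $Q(G)$ after every update. Otherwise, whenever a new solution is needed, let $d=\mu(G)$.

If $d\le\alpha/8$, print the endpoints of any edge (or $\emptyset$ if there is none), and use this solution for the current time only. It is valid because $\rho^*(G)\le\alpha/4$.

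If $d>\alpha/8$, print $S=Q(G)$ and keep it for $h=\min\{|S|,\lfloor\alpha^4/2^{11}\rfloor\}$ further updates. Its density stays at least $d-1\ge d/2$. On a set of $v$ nodes, the new edges contribute density at most

$$\min\{v/2,\;h/v\}\le\sqrt{h/2}\le\alpha^2/64<\alpha d/8.$$

So the optimum stays at most $2d+\alpha d/8\le\alpha d/4$, and $S$ remains valid. It serves for $h+1$ time steps, and $|S|/(h+1)=O(1+n/\alpha^4)$. If the stream ends while $S$ is in use, then $|S|\le T$, since $d>1$. □

## 5. LOWER BOUNDS

In this section, $S_0,S_1,\dots$ is any sequence of $\alpha$-approximations, possibly chosen with knowledge of all the updates. We show that even the size $|S_t|$ must fluctuate.

### 5.1 A Schedule of Bursts

A *burst* is a run of consecutive updates, labeled with a level in $\{0,\dots,L-1\}$. Fix an integer $R\ge2$. A *0-pattern* is one burst of level 0. An *$i$-pattern* consists of $R$ consecutive $(i-1)$-patterns followed by one burst of level $i$. The times of a pattern include the time just before its first update.

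**LEMMA 3.** *Let $z_i=z_0R^i$ with $z_0>0$. Suppose that the following hold in an $(L-1)$-pattern.*

- *(a) Just before each burst, $|S_t|>z_0$.*
- *(b) Each burst of level $i$ contains a time, its peak, at which either $|S_t|\le z_i/2$, or $i<L-1$ and $|S_t|>z_{i+1}$.*

*Then the recourse during the pattern is at least $z_{L-1}/2$.*

PROOF. Call an $i$-pattern *confined* if $i=L-1$, or if $|S_t|\le z_{i+1}$ at all of its times. We show by induction on $i$ that a confined $i$-pattern has recourse at least $z_i/2$.

By (b), $|S_t|\le z_i/2$ at the peak of its last burst. If $|S_t|>z_i$ at some time of the pattern, we are done. By (a), this always happens when $i=0$. Otherwise all $R$ of its $(i-1)$-patterns are confined, and their recourse adds up to at least $Rz_{i-1}/2=z_i/2$. □

### 5.2 Sliding Window Case

We need graphs whose density can be tuned finely and whose small subsets are sparse. We use two known results.

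**FACT 2** (Friedman [10]; see also [3]). *For every even $d\ge4$ and every sufficiently large $s$, there is a simple $d$-regular graph on $s$ nodes whose second largest adjacency eigenvalue is at most $2\sqrt d$.*

**FACT 3** (Sauer and Spencer [18]). *Two graphs on $s$ nodes whose maximum degrees satisfy $2\Delta_1\Delta_2<s$ can be placed on the same $s$ nodes without sharing an edge.*

**LEMMA 4.** *There is a constant $s_0$ with the following property. For all integers $99\le a\le199$ and $s\ge s_0$, there are edge-disjoint graphs on the same $s$ nodes: a $2a$-regular core and a 6-regular spare graph. In the union of the core with any set $M$ of spare edges,*

- *(i) the whole node set is a densest set, with density $a+|M|/s$;*
- *(ii) every set of at most $s/4$ nodes has density less than 100.*

PROOF. Take the core from Fact 2, so that its second eigenvalue is at most 40. Use Fact 3 to add an edge-disjoint 6-regular graph.

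Let $P$ be a nonempty set of $xs$ nodes. Splitting its indicator vector into a constant part and an orthogonal part shows that its density in the core is at most $ax+20(1-x)$. Put $\varphi=|M|/s\le3$. The edges of $M$ contribute density at most $\min\{3,\varphi/x\}$.

If $x\le1/4$, the total is at most $50+20+3=73$. This proves (ii), and also (i) for these sets. If $x>1/4$, then

$$\varphi/x=\varphi+\varphi(1-x)/x\le\varphi+12(1-x).$$

The total is then at most $a+\varphi-(a-32)(1-x)\le a+\varphi$. □

We take $s_0$ to be an integer large enough that Fact 3 also applies to two copies of any such union.

**THEOREM 5.** *Fix $k\ge1$ and $1\le\alpha\le2^{1-1/(k+1)}$. For every sufficiently large $n$, there are arbitrarily long sliding window streams on which every sequence of $\alpha$-approximations has amortized recourse $\Omega(n^{1/k})$. The window has a fixed length $\Theta(n)$, and all degrees are bounded by an absolute constant.*

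PROOF. It suffices to treat $\alpha=2^{k/(k+1)}$. Let $g=2/\alpha$, so that $g^k=\alpha$. Hidden constants may depend on $k$. We first describe an initial graph and a script of updates, and then realize them with a sliding window.

*Parameters.* Let $R$ be a large integer, $s_i=s_0R^i$ and $\eta=3200/R$. Let $c_0=100$, and let $c_{i+1}$ be the largest multiple of $1/s_{i+1}$ with

$$c_{i+1}\le gc_i-\eta.\tag{3}$$

Then $100g^i-O(1/R)\le c_i\le100g^i$ for $0\le i\le k$. Put $a_i=\lfloor100g^i\rfloor-1$. For large $R$ we have

$$100=c_0<c_1<\dots<c_k<200,\qquad\tfrac12\le c_i-a_i<2.$$

Let $H_i$ be the graph of Lemma 4 with $a=a_i$, $s=s_i$ and $(c_i-a_i)s_i$ spare edges. Its maximum density is $c_i$.

*Gadgets.* For $i<k$, a *gadget of level $i$* has $s_i$ nodes and carries two edge-disjoint copies of $H_i$, one red and one blue. Initially only the red copy is present.

There is a single *top gadget*, of level $k$. Initially it consists of $H_k$ together with

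$$b=\lfloor(100\alpha-c_k)s_k\rfloor+1$$

further spare edges, so its density exceeds $100\alpha$. Since $\eta\le100\alpha-c_k=O(1/R)$, we have $b=\Theta(R^{k-1})$.

All gadgets are node-disjoint. The graph may also contain *dummy* edges, each on two nodes of its own.

*The script.* Each burst of level $i\le k-1$ uses its own gadget of level $i$. It adds the blue edges, reaches its peak, and then removes the red edges. A burst of level $k-1$ does two more things. It begins by removing $b$ initial spare edges from the top gadget, and it ends by adding to that gadget $b$ spare edges that have not been used before.

The script consists of $r=\lfloor s_k/(2b)\rfloor=\Theta(R)$ consecutive $(k-1)$-patterns. Of the $3s_k$ spare edges of the top gadget, between $s_k/2$ and $5s_k/2$ are present initially. Since $rb\le s_k/2$, there are enough edges of both kinds.

There are $rR^{k-1-i}$ bursts of level $i$, each with $O(R^i)$ updates. So the initial graph and the script both have size $O(R^k)$.

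*Recourse.* We verify the conditions of Lemma 3 with $L=k$ and $z_i=s_{i+1}/4$. The density of $S_t$ is a weighted average of the densities of its parts in the gadgets and in the dummy edges.

(a) Just before a burst, the top gadget has density greater than $100\alpha$. So $\rho_t(S_t)>100$, and some part of $S_t$ has density greater than 100. At this time every gadget below the top carries exactly one color. The dense part therefore lies in a gadget of level at least 1. By Lemma 4(ii), it has more than $s_1/4=z_0$ nodes.

(b) At the peak of a burst of level $i$, the bursting gadget has density $2c_i$. By (3),

$$\rho_t(S_t)\ge2c_i/\alpha=gc_i\ge c_{i+1}+\eta.$$

Assume that $i=k-1$ or $|S_t|\le z_{i+1}$. We claim that every part of $S_t$ outside the bursting gadget has density at most $c_{i+1}$.

If $i=k-1$, the top gadget has just lost $b$ edges, so by Lemma 4(i) its maximum density is $c_k$. The other non-bursting gadgets have smaller maximum density. If $i<k-1$, the claim follows from Lemma 4(i) for gadgets of level at most $i+1$. For higher levels, including the top, it follows from Lemma 4(ii), because $|S_t|\le s_{i+2}/4$.

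The bursting gadget has $2c_is_i\le400s_i$ edges. Therefore

$$(c_{i+1}+\eta)|S_t|\le c_{i+1}|S_t|+400s_i,$$

which gives $|S_t|\le400s_i/\eta=s_{i+1}/8=z_i/2$.

By Lemma 3, the script forces recourse at least $rz_{k-1}/2=\Omega(R^{k+1})$.

*Realization by a window.* Follow each scripted addition by the removal of a dummy edge, which we include in the initial graph. Precede each scripted removal by the addition of a new dummy edge. Additions and removals now alternate, and only initial edges are removed.

Let $W=\Theta(R^k)$ be the number of initial edges. Form a stream that lists, in this order:

1. the initial edges in their order of removal, with the unremoved ones last;
2. the added edges, in their order of addition;
3. $W$ further dummy edges.

A window of length $W$ moving along this stream builds the initial graph and then executes the script. The stream consists of $O(R^k)$ distinct edges and has length at least $2W$. It can therefore be repeated any number of times without adding an edge that is already present. Each repetition takes $O(R^k)$ updates and forces recourse $\Omega(R^{k+1})$.

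The construction uses $O(R^k)$ nodes. Choose $R=\Theta(n^{1/k})$ so that it fits in $V$, and leave the remaining nodes isolated. □

We can now state the main result. Its upper bound follows from Theorems 2 and 3, with a constant $\epsilon$ such that $2^{1-1/k}(1+\epsilon)\le\alpha$. Its lower bound is Theorem 5.

**COROLLARY 2.** *Fix $\alpha\in(1,2)$, and let $k=\lceil\log\alpha/\log(2/\alpha)\rceil$, so that $2^{1-1/k}<\alpha\le2^{1-1/(k+1)}$. For maintaining an explicit $\alpha$-approximation in the sliding window model, the optimal amortized time, output and recourse are all $\Theta(n^{1/k})$.*

### 5.3 Fully Dynamic Case

**THEOREM 6.** *There is an absolute constant $\kappa>0$ such that, whenever $1\le\alpha\le\kappa n^{1/4}$, there are arbitrarily long fully dynamic update sequences on which every sequence of $\alpha$-approximations has amortized recourse $\Omega(n/\alpha^4)$.*

PROOF. Taking $\kappa$ small forces $n$ to be large. Let $N=\lfloor n/2\rfloor$, and let $L$ be the least integer with $4^L\ge8\alpha$, so that $4^L<32\alpha$. For $0\le i\le L$, put $z_i=N8^{i-L}$ and $\tau_i=6\cdot4^i$.

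*Background graph.* We claim that some graph on $N$ nodes has more than $6\alpha N$ edges, while for each $i$ all its sets of at most $z_i$ nodes have density at most $\tau_i$.

Include each edge independently with probability $p=16\alpha/N$. The expected number of edges is $8\alpha(N-1)$. By Chebyshev's inequality, the first property holds with probability at least $1/2$.

For a size $\sigma=xN\ge1$, let $i\ge0$ be least with $\sigma\le z_i$. Then $x\le4^{i-L}x^{1/3}$. A given set of $\sigma$ nodes spans at least $\tau_i\sigma$ edges with probability at most

$$\Big(\frac{e\sigma p}{2\tau_i}\Big)^{\tau_i\sigma}=\Big(\frac{8e\alpha x}{6\cdot4^i}\Big)^{\tau_i\sigma}\le\Big(\frac{x^{1/3}}2\Big)^{6\sigma}=\Big(\frac{x^2}{64}\Big)^{\sigma}.$$

There are at most $(e/x)^\sigma$ such sets, and $\sum_{\sigma\ge1}(e/64)^\sigma<1/10$. Since the $\tau_i$ increase with $i$, the claim follows.

*Bursts.* We insert the background graph once. A burst of level $i<L$ builds a clique on

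$$q_i=\lceil4\alpha\tau_{i+1}\rceil+1\le100\alpha4^i$$

of the other nodes, reaches its peak, and removes the clique. There is room for it, since $q_i\le800\alpha^2\le n/2$.

We apply Lemma 3 with $R=8$. Just before a burst, $\rho_t(S_t)>6=\tau_0$, so $|S_t|>z_0$. This is (a).

For (b), at a peak we have $\rho_t(S_t)\ge(q_i-1)/(2\alpha)$. Assume that $i=L-1$ or $|S_t|\le z_{i+1}$. In both cases $S_t$ has at most $z_{i+1}$ background nodes, so the background contributes at most $\tau_{i+1}|S_t|\le(q_i-1)|S_t|/(4\alpha)$ edges. The clique must supply the rest, so

$$\frac{(q_i-1)|S_t|}{4\alpha}\le\frac{q_i(q_i-1)}2.$$

Hence

$$|S_t|\le2\alpha q_i\le200\alpha^24^i\le\frac{N8^i}{2(32\alpha)^{3/2}}\le\frac{z_i}2.$$

The third inequality holds for small $\kappa$, because $\alpha^{7/2}\le\kappa^4n$.

An $(L-1)$-pattern therefore forces recourse at least $z_{L-1}/2=N/16$. Its number of updates is at most

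$$\sum_{i<L}8^{L-1-i}q_i^2=O(\alpha^2\,16^L)=O(\alpha^4).$$

Repeating the pattern sufficiently often makes the insertion of the background graph negligible. □

Together with Theorem 4, this shows that the optimal amortized output and recourse in the fully dynamic model are $\Theta(n/\alpha^4)$ for $2\le\alpha\le\kappa n^{1/4}$.

## 6. CONCLUSIONS AND FUTURE WORKS

We determined, up to constant factors, the amortized cost of maintaining an explicit approximate densest subgraph over a sliding window, for every fixed ratio strictly between 1 and 2. Polylogarithmic cost is possible at ratio 2 and at no smaller fixed ratio. Under adversarial removals it is impossible at every constant ratio.

At ratio exactly 2 we have only the upper bound $O(\log^2n)$ on the amortized output, and we do not know whether a constant is achievable. Our lower bounds also require the ratio to hold at every time. If it need only hold in expectation against an oblivious stream, the thresholds may be different.
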